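# A necessary and sufficient tolerance condition for a derivative-free filter method for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojkovska's derivative-free line-search filter method was claimed to solve $F(x)=0$ with probability one when its tolerances $\eta_k$ are summable. We show that this claim fails, and we determine which bounded positive tolerance sequences do work. The random directions are assumed to have a conditional density bounded below on the feasible part of a ball of fixed, arbitrarily small radius. Then $\liminf\|F(x_k)\|=0$ holds almost surely for all solvable Lipschitz systems on compact convex bodies if and only if a family of explicit series in the $\eta_k$ diverges, where necessity refers to bounded directions. For nonincreasing tolerances the condition is $\limsup\eta_k\log k=\infty$. If, in addition, any $T$ consecutive tolerances sum to $o(\log T)$, then almost surely $\|F(x_k)\|=O(k^{-\lambda})$ for every $\lambda<1/n$, without differentiability or nonsingularity. With a power forcing function, this also holds on all of $\mathbb R^n$ for every coercive polynomial system with a real solution. The rate is linear if the backtracking factor is fixed and all solutions are regular interior points.

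**Key words.** systems of nonlinear equations, derivative-free method, nonmonotone line search, filter method, almost sure convergence

**AMS subject classification.** 65H10, 90C56, 90C26

## 1 Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a closed convex set with nonempty interior, such as $\mathbb R^n$ or a box. The map $F:\Omega\to\mathbb R^n$ is locally Lipschitz, and only its values can be computed. Write $r(x)=\|F(x)\|$ and $f(x)=\frac12r(x)^2$. If (1) is solvable, its solutions are the global minimizers in

$$\min_{x\in\Omega}f(x). \tag{2}$$

Problem (2) may have many other local minimizers. We ask when a method with short steps is certain to get past them.

Derivative-free line searches usually allow $f$ to increase within a summable tolerance, as in Li and Fukushima [16]. Diniz-Ehrhardt, Martínez and Raydan [6] combined such a rule with random directions. Later work gives complexity bounds for nonmonotone line search [11] and direct search [5], and almost sure directional stationarity for nonsmooth objectives [13]. These guarantees concern stationarity. They lead to a solution of (1) under further hypotheses, such as nonsingular Jacobians or strong monotonicity. More permissive rules aimed at leaving spurious minimizers appear in [2, 12], where the evidence for escape is numerical.

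Filters originate with Fletcher and Leyffer [9], and the multidimensional filter with Gould, Leyffer and Toint [10]. Stojkovska [19] combined the latter with a line search based on a forcing function, summable tolerances and random directions. The main result of [19] (Corollaries 1 and 2) asserts that, for continuously differentiable $F$ and under boundedness assumptions, almost surely $\liminf\|F(x_k)\|=0$ and all accumulation points solve the system. After its equation (23), however, that proof infers $F(x_k)\to0$ from $\nabla f(x_k)\to0$ along a subsequence. Theorem 2 below shows that the assertion is false even for a smooth system with a unique, regular solution.

The closest ideas come from global optimization. Proposals that can reach the whole domain in one step give convergence by the argument of Solis and Wets [18]. For local moves, Hajek [14] found the exact cooling condition for simulated annealing on finite sets, which is the model for our criterion. A line search with a tolerance resembles threshold accepting [8], for which the convergence theorem of [1] is nonconstructive. Knowledge of the optimal value is exploited by Locatelli [17] for annealing, and by Benaïm and Miclo [3] for a diffusion whose noise vanishes with the objective. The pattern of reaching a neighbourhood of the solution and then being captured appears in [3] and in the randomized Newton method of [15], both of which use derivatives.

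We keep the acceptance tests of [19] and replace summability by condition (H) of Section 2. We assume that the first trial point has a conditional density bounded below on a fixed-radius neighbourhood of $x_k$ in $\Omega$, and that the filter margin is small. The results are as follows.

- For bounded tolerances and bounded directions, (H) is necessary and sufficient for $\liminf\|F(x_k)\|=0$ to hold almost surely for all solvable Lipschitz systems on compact $\Omega$. The tolerances need not be monotone.
- If also any $T$ consecutive tolerances sum to $o(\log T)$, the whole residual sequence is almost surely $O(k^{-\lambda})$ for all $\lambda<1/n$. The solutions may be singular and nonisolated.
- For such tolerances and a power forcing function, the same conclusion holds on $\Omega=\mathbb R^n$ for every solvable polynomial system with $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. One explicit sequence serves all these systems.
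- If the backtracking factor is fixed and all solutions are regular interior points, the convergence is R-linear.

To our knowledge, no such characterization has been published for a derivative-free line-search or filter method. Our density assumption is stronger than the descent-cone assumption of [19], although it does not require independent directions.

Section 2 describes the method and the conditions on the tolerances. Section 3 contains the proofs and ends with the main results, Corollaries 1 and 2.

## 2 Filter algorithm

Throughout, $B(x,\rho)$ is the closed Euclidean ball, $Z$ is the solution set of (1), and $r_k=r(x_k)$.

**Definition 1.** A *forcing function* is a Borel function $\sigma:(0,\infty)\to(0,\infty)$ with $\sigma(t)/t\to0$ as $t\to0$.

The definition in [19] has one more requirement, which we do not need. Fix $t_0>0$ such that $\sigma(t)\le t$ for $t\le t_0$. The line-search rule is

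$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma(\alpha r_k), \tag{3}$$

where the *tolerances* are deterministic and satisfy $0<\eta_k\le\bar\eta<\infty$.

A *window* is a finite nonempty set $I$ of consecutive nonnegative integers. Put $\eta(I)=\sum_{k\in I}\eta_k$, and call $I$ an *$h$-window* if $\eta(I)\ge h$. For $h>0$ and $0<q<1$, define

$$W(h,q)=\sum_{I:\ \eta(I)\ge h}q^{|I|},\qquad \omega(T)=\sup_{|I|\le T}\eta(I),\qquad\omega(0)=0.$$

**Definition 2.** The tolerances satisfy the *escape condition* if

$$W(h,\tfrac12)=\infty\quad\text{for every }h>0. \tag{H}$$

Summable sequences violate (H), since they have no $h$-windows for large $h$. The sequence $\eta_k=(\log(k+2))^{-1/2}$ satisfies (H), by Lemma 3.1 below, and has $\omega(T)=o(T)$.

Condition (H) is also compatible with $\omega(T)=o(\log T)$. Let $k_0=0$ and $k_i=2^{i^2}$ for $i\ge1$, and set

$$\eta_k=\frac1{j\log j},\qquad j=k-k_i+2,\qquad k_i\le k<k_{i+1}. \tag{4}$$

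Since $\sum1/(j\log j)$ diverges, for each $h$ there are infinitely many $h$-windows of one fixed length. Thus (H) holds. A window of length $T$ meets $O(\sqrt{\log T})$ of the blocks $[k_i,k_{i+1})$, and each contributes $O(\log\log T)$. Hence $\omega(T)=o(\log T)$.

To define the filter, partition the equations into groups $P_1,\dots,P_m$ and put

$$\phi(x)=(\|F_{P_1}(x)\|,\dots,\|F_{P_m}(x)\|),$$

so that $\|\phi(x)\|=r(x)$. A *filter* $\mathcal F$ is a set of vectors in $\mathbb R^m_+$. A point $y$ with $u=\phi(y)$ is *acceptable for the filter* if

$$\forall v\in\mathcal F\quad\exists j\in\{1,\dots,m\}:\qquad u_j<v_j-\gamma\max\{\|u\|,\|v\|\}. \tag{5}$$

As in [10], we take $0<\gamma<1/\sqrt m$. Put $\beta=1/\sqrt m-\gamma\in(0,1)$.

**Algorithm 1.** *Filter algorithm of* [19]

**Step 0.** Fix $x_0\in\Omega$ and $0<\tau_1\le\tau_2<1$. Let $\mathcal F$ be a closed, possibly empty, subset of $\mathbb R^m_+$ that does not contain $0$. Set $k=0$.

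**Step 1.** Stop if $r_k=0$. Otherwise draw $d_k$ with $x_k+d_k\in\Omega$, and set $\alpha=1$.

**Step 2.** Put $y=x_k+\alpha d_k$. If (3) holds, go to Step 3. If (3) fails but (5) holds, delete from $\mathcal F$ all $v$ with $v\ge\phi(y)$ componentwise, insert $\phi(y)$, and go to Step 3. If both fail, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and repeat Step 2.

**Step 3.** Set $\alpha_k=\alpha$ and $x_{k+1}=y$, increase $k$ by one, and return to Step 1.

All trial points lie in $\Omega$ by convexity, and Step 2 ends because $\eta_kf(x_k)>0$. If (3) holds for all $\alpha\le\bar\alpha$, where $\bar\alpha\le1$, then $\alpha_k\ge\tau_1\bar\alpha$.

We call $k$ a *filter iteration* if it makes an insertion. At every other iteration,

$$r_{k+1}\le(1+\eta_k)^{1/2}r_k\le e^{\eta_k/2}r_k. \tag{6}$$

Let $\mu_k$ be the least norm of a filter entry at the start of iteration $k$, with $\mu_k=\infty$ for an empty filter. We assume $r_0>0$. If the algorithm stops at $x_k$, we put $x_j=x_k$ and $\mu_j=0$ for all $j\ge k$. Directions are then still drawn, but not used.

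## 3 Convergence results

Let $\mathcal G_k$ be the $\sigma$-algebra of the history before $d_k$ is drawn.

**Assumption 1.** The map $F$ is locally Lipschitz on $\Omega$, $Z\neq\varnothing$, and $\{x\in\Omega:r(x)\le\delta\}$ is bounded for some $\delta>0$.

**Assumption 2.** There are $\nu,\Delta>0$ such that, for all $k$, the conditional law of $x_k+d_k$ given $\mathcal G_k$ assigns probability at least $\nu\operatorname{vol}(A)$ to every Borel set $A\subset\Omega\cap B(x_k,\Delta)$.

The basic example is

$$d_k=\operatorname{proj}_\Omega(x_k+u_k)-x_k,\qquad u_k\text{ independent and uniform on }B(0,\Delta). \tag{7}$$

Here $\|d_k\|\le\Delta$ and $\nu=1/\operatorname{vol}B(0,\Delta)$. Assumption 2 also holds if (7) is used with a fixed positive probability at each iteration, and any feasible direction, for instance a quasi-Newton one, is used otherwise.

We use two standard facts [7]. Lévy's conditional Borel–Cantelli lemma says that, for a filtration $\{\mathcal H_i\}$ and events $E_i\in\mathcal H_{i+1}$, infinitely many $E_i$ occur almost surely on $\{\sum_i\mathbb P(E_i\mid\mathcal H_i)=\infty\}$. The maximal inequality says that a nonnegative supermartingale satisfies $\mathbb P(\sup_iX_i>a\mid\mathcal H_0)\le X_0/a$.

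We begin with the properties of (H).

**Lemma 3.1.**

*(a) If $W(h,p)<\infty$ for some $h>0$ and $p\in(0,1)$, then $W(h',q)\to0$ as $h'\to\infty$, for every $q\in(0,1)$.*

*(b) If (H) holds, then for all $h>0$ and $p\in(0,1)$ there are disjoint $h$-windows $J_1,J_2,\dots$ with $\sum_ip^{|J_i|}=\infty$.*

*(c) A nonincreasing sequence satisfies (H) if and only if $\limsup_k\eta_k\log k=\infty$.*

**Proof.** (a) Choose an integer $R\ge1$ with $q^{R/2}\le p$, and let $h'=R(h+\bar\eta)$. From an $h'$-window $I$, successively cut off shortest initial segments of sum at least $h$. Each has sum less than $h+\bar\eta$, so $I$ contains $R$ disjoint $h$-windows. The shortest of them, $J$, satisfies $q^{|I|}\le q^{|I|/2}p^{|J|}$. At most $\ell$ windows of length $\ell$ contain a given $J$. Hence

$$W(h',q)\le W(h,p)\sum_{\ell\ge1}\ell q^{\ell/2}<\infty.$$

Dominated convergence now gives the limit.

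(b) By (a) and (H), $W(h,p/2)=\infty$. For $\ell=1,2,\dots$ in turn, select a maximal family of $h$-windows of length $\ell$ that are disjoint from each other and from those already selected. Every $h$-window $I$ then meets a selected window $J$ with $|J|\le|I|$. At most $2\ell$ windows of length $\ell\ge|J|$ meet $J$. Therefore

$$\infty=W(h,p/2)\le\sum_Jp^{|J|}\sum_{\ell\ge1}2\ell\,2^{-\ell}=4\sum_Jp^{|J|}.$$

(c) Suppose $\eta_k\le C/\log(k+2)$ for all $k$. An $h$-window starting at $k$ has length at least $(h/C)\log(k+2)$. Thus $W(h,\frac12)\le2\sum_k(k+2)^{-(h/C)\log2}$, which is finite for large $h$.

Conversely, if the upper limit is infinite, then for each $h$ we have $\eta_k\log k\ge2h$ for infinitely many $k$. For such $k$, every window of length $\ell=\lceil\frac12\log k\rceil$ in $[0,k]$ is an $h$-window. So $W(h,\frac12)\ge(k-\ell)/(2\sqrt k)$, which is unbounded. ■

The next lemma controls the filter. Part (c) is a counting version of the compactness argument in [10].

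**Lemma 3.2.** *Let $N=\lceil2/\gamma\rceil^m$ and $M_k=\max\{r_k,\mu_k/\gamma\}$.*

*(a) The sequence $\mu_k$ is nonincreasing. At a filter iteration, $\mu_{k+1}=\min\{\mu_k,r_{k+1}\}$ and $r_{k+1}<\mu_k/\gamma$.*

*(b) At iteration $k$, every trial point $y$ with $r(y)<\beta\mu_k$ is acceptable for the filter.*

*(c) For $0<a\le b$, at most $N(1+\log_2(b/a))$ filter iterations have $r_{k+1}\in[a,b]$.*

*(d) We always have $M_{k+1}\le e^{\eta_k/2}M_k$. If $s-1$ is a filter iteration or $r_s=0$, then*

$$r_k\le e^{\omega(k-s)/2}\mu_k/\gamma\qquad\text{for all }k\ge s. \tag{8}$$

**Proof.** (a) A deleted entry has norm at least that of the inserted one. This gives the formula for $\mu_{k+1}$. Also, (5) implies $\gamma\|u\|<\|v\|$ for every entry $v$.

(b) Let $u=\phi(y)$ and $v\in\mathcal F$, and choose $j$ with $v_j\ge\|v\|/\sqrt m$. Then $\|u\|<\|v\|$ and $u_j\le\|u\|<\beta\|v\|\le v_j-\gamma\|v\|$.

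(c) Once $w$ has been inserted, the filter always contains some $v\le w$. A later insertion $u$ therefore satisfies $u_j<w_j-\gamma\|u\|$ for some $j$. So insertions with norms in $[t,2t]$ are more than $\gamma t$ apart in the maximum norm. They lie in $[0,2t]^m$, which is covered by $N$ cubes of side $\gamma t$, so there are at most $N$ of them. Finally, $[a,b]$ is covered by at most $1+\log_2(b/a)$ intervals $[t,2t]$.

(d) The first claim follows from (a) and (6). For (8), we may assume $r_k>0$. Take the last $l\in[s,k]$ such that $l-1$ is a filter iteration. By (a), $r_l\le\mu_l/\gamma=\mu_k/\gamma$. Now apply (6) from $l$ to $k$. ■

Nonsummable tolerances do not confine the iterates to a level set, so we need a substitute.

**Assumption 3.** The iterates are bounded in probability: $\sup_k\mathbb P(\|x_k\|>R)\to0$ as $R\to\infty$.

This is automatic for compact $\Omega$. Lemma 3.4 verifies it for a class of problems on $\mathbb R^n$. Denote by $\mathcal E$ the event $\{\liminf_kr_k=0\}$.

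**Theorem 1.** *Let Assumptions 1–2 and (H) hold. Then $\mathcal E$ occurs almost surely on the event that $\{x_k\}$ is bounded. If Assumption 3 holds, then $\mathbb P(\mathcal E)=1$.*

**Proof.** By our convention on stopping, $\mathcal E=\{\inf_kr_k=0\}$. It therefore suffices to treat the events $E_\varepsilon=\{r_k\ge\varepsilon\text{ for all }k\}$ with $0<\varepsilon<\mu_0$. On $E_\varepsilon$ we also have $\mu_k\ge\varepsilon$ for all $k$.

Fix $z\in Z$ and $R\ge\Delta$. Let $L>0$ be a Lipschitz constant of $F$ on $K=\Omega\cap B(z,R)$. Choose $0<\rho\le\Delta/4$ with $L\rho<\beta\varepsilon$, and put $U=\Omega\cap B(z,\rho)$ and $\xi=\Delta/(2R)$. For $x\in K$ define

$$A(x)=\begin{cases}U,&\|x-z\|\le\Delta/2,\\ x+\xi(U-x),&\|x-z\|>\Delta/2.\end{cases}$$

Then $A(x)\subset K\cap B(x,\Delta)$ and $\operatorname{vol}A(x)\ge\xi^n\operatorname{vol}U>0$.

Call iteration $k$ *directed* if $x_k\in K$ and $x_k+d_k\in A(x_k)$. When $x_k\in K$, this has conditional probability at least some fixed $p\in(0,1)$. By convexity, a directed iteration gives $x_{k+1}\in K$.

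Consider a directed iteration on $E_\varepsilon$. If $\|x_k-z\|\le\Delta/2$, its first trial point has residual below $\beta\varepsilon$. This point is accepted by Lemma 3.2(b), which is impossible on $E_\varepsilon$. Hence $\|x_k-z\|>\Delta/2$, and

$$\|x_{k+1}-z\|\le(1-\alpha_k\xi)\|x_k-z\|+\alpha_k\xi\rho\le\|x_k-z\|-\alpha_k\xi\Delta/4. \tag{9}$$

On $K$ we have $r\le LR$, and $f$ is Lipschitz with constant $L^2R$. Thus (3) holds whenever

$$\alpha LR\le t_0\qquad\text{and}\qquad\alpha LR(L\Delta+1)\le\eta_k\varepsilon^2/2.$$

Since $\eta_k\le\bar\eta$, it follows that $\alpha_k\ge c_1\eta_k$ for a constant $c_1>0$.

Choose $h>4R/(c_1\xi\Delta)$. An $h$-window consisting of directed iterations would, by (9), reduce the distance to $z$ by more than $R$. So no such window exists on $E_\varepsilon$.

Take the windows $J_i$ of Lemma 3.1(b) in increasing order, with first elements $l_i$, and put $a_i=p^{|J_i|}$. Given $\mathcal G_{l_i}$, all iterations in $J_i$ are directed with probability at least $a_i\mathbf 1_{\{x_{l_i}\in K\}}$. Lévy's lemma gives

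$$\sum_ia_i\mathbf 1_{\{x_{l_i}\in K\}}<\infty\quad\text{almost surely on }E_\varepsilon. \tag{10}$$

As $\sum_ia_i=\infty$, the iterates almost surely leave $K$ on $E_\varepsilon$. Letting $R\to\infty$ through the integers proves the first claim.

By (10), the averages $\sum_{i\le j}a_i\mathbf 1_{\{x_{l_i}\notin K\}}\big/\sum_{i\le j}a_i$ tend to $1$ almost surely on $E_\varepsilon$. Fatou's lemma gives $\mathbb P(E_\varepsilon)\le\sup_k\mathbb P(x_k\notin K)$. Under Assumption 3 the right side tends to zero as $R\to\infty$. ■

For bounded directions, (H) cannot be weakened.

**Theorem 2.** *Suppose that (H) fails. Fix $n$, the parameters and initial filter of Algorithm 1, and $\nu,\Delta,\Delta_{\max}>0$. There are $R>0$ and a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*(i) $F$ has exactly one zero $x^*$, and $\|x^*\|<R$. Moreover, $F(x)=x-x^*$ near $x^*$ and outside $B(0,R)$.*

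*(ii) Let $\Omega\supset B(0,R)$ and $x_0=0$, and let the directions satisfy Assumption 2 and $\|d_k\|\le\Delta_{\max}$. Then, with positive probability, $\|x_k\|\le2\Delta$ and $r_k\ge1$ for all $k$.*

**Proof.** We may assume $\nu\operatorname{vol}B(0,\Delta)\le1$, since otherwise (ii) is vacuous. Put $q=1-\nu\operatorname{vol}B(0,\Delta/4)\in(0,1)$. By Lemma 3.1(a), there is $h>0$ with $W(h,q)\le\frac12$.

Choose $a\ge2$ with $a^2>1+\bar\eta$, and with $a\ge\mu_0$ if the initial filter is nonempty. Set

$$a_1=2a/\gamma,\qquad b=a_1e^{(h+\bar\eta)/2},\qquad\alpha_*=\min\{1,t_0/b\},\qquad w=\tau_1\alpha_*\Delta/4.$$

Let $\psi$ be a smooth nondecreasing function equal to $1$ near $0$, to $a$ on $[\Delta/2,\Delta]$, and to $b$ on $[\Delta+w,\infty)$. Put $R_1=2\Delta+\Delta_{\max}$ and $R=R_1+3$, and take $x^*$ with $\|x^*\|=R_1+2$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $B(0,R_1)$ and to $0$ outside $B(0,R_1+1)$. Define

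$$F(x)=\left(\chi(x)\frac{\psi(\|x\|)}{\|x-x^*\|}+1-\chi(x)\right)(x-x^*),$$

where the first term in the bracket is zero wherever $\chi=0$. Then (i) holds, and $r(x)=\psi(\|x\|)$ on $B(0,R_1)$.

*The first iteration.* The event $E=\{\Delta/2\le\|d_0\|\le\Delta\}$ has positive probability. On $E$, the first trial point has residual $a$ and violates (3). It is inserted if the filter is empty. In every case $r_1\le a$, $\|x_1\|\le\Delta$ and $\mu_1\le a$. By Lemma 3.2(a), all later filter iterations produce residuals below $a_1$.

*Falling back.* Let $V=\{x:\|x\|<\Delta+w,\ a_1\le r(x)<b\}$, and suppose $x_k\in V$. Since $B(x_k/2,\Delta/4)\subset\Omega\cap B(x_k,\Delta)$, the first trial point lies in the smaller ball with conditional probability at least $1-q$. In that case, because $\|x_k\|>\Delta$,

$$\|x_k+\alpha d_k\|\le(1-\alpha/2)\|x_k\|+\alpha\Delta/4\le\|x_k\|-\alpha\Delta/4.$$

All trial points with $\alpha\ge\tau_1\alpha_*$ thus lie in $B(0,\Delta)$ and have residual at most $a$. If the search reaches a step $\alpha\le\alpha_*$, the first such step is at least $\tau_1\alpha_*$. It satisfies (3), because $r_k\ge2a\ge4$ gives

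$$\tfrac12a^2+\sigma(\alpha r_k)\le\tfrac18r_k^2+r_k\le f(x_k).$$

Hence $r_{k+1}\le a$. The events $D_k=\{x_k\in V,\ r_{k+1}>a\}$ therefore satisfy $\mathbb P(D_k\mid\mathcal G_k)\le q$.

*Leaving the well.* If $\|x_k\|<\Delta+w$, then $x_{k+1}\in B(0,R_1)$. So the iterates have norm below $\Delta+w$ for as long as their residuals stay below $b$.

Suppose that $E$ occurs and that $l$ is the first index with $r_l\ge b$. Let $k\ge1$ be the last index before $l$ with $r_k<a_1$. None of $k,\dots,l-1$ is a filter iteration, so (6) gives $\sum_{j=k}^{l-1}\eta_j\ge h+\bar\eta$. Thus $I=\{k+1,\dots,l-1\}$ is an $h$-window, and $D_j$ occurs for every $j\in I$.

For a fixed $I$, this has probability at most $q^{|I|}$ given $E$. Consequently,

$$\mathbb P(r_l\ge b\text{ for some }l\mid E)\le W(h,q)\le\tfrac12,$$

which proves (ii). ■

In particular, take summable tolerances, an empty initial filter, $\Omega=\mathbb R^n$ and directions (7). The level sets of this $F$ are bounded. The first filter entry is bounded by a deterministic constant, by (6) and $\|d_k\|\le\Delta$, and so are the later ones, by Lemma 3.2(a). The directions are independent and meet the length and angle conditions of [19] with fixed positive probability. Theorem 2 is therefore a counterexample to [19, Corollary 2].

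We now pass from the lower limit to convergence of the whole sequence. The next lemma and Theorems 3 and 4 do not use (H), so they also apply to summable tolerances. For $t>0$ define the events

$$A_k(t)=\{r(x_k+d_k)\le t\},\qquad C_k(t)=\{r(x_k+d_k)\in\{0\}\cup[t/2,t]\}.$$

**Lemma 3.3.** *Let Assumptions 1–2 hold.*

*(a) There are $\delta_0,c_0>0$ such that, if $r_k\le\delta_0$ and $0<t\le\delta_0$, each of $A_k(t)$ and $C_k(t)$ has probability at least $c_0t^n$ given $\mathcal G_k$.*

*(b) Almost surely on $\mathcal E$, we have $\mu_k\to0$.*

**Proof.** (a) For $y$ in a fixed bounded subset of $\Omega$ and $0<\rho\le\Delta$,

$$\operatorname{vol}(\Omega\cap B(y,\rho))\ge c\rho^n \tag{11}$$

with a fixed $c>0$. Indeed, take a ball $B_0\subset\Omega$ and a bound $D\ge\Delta$ on the distances between these $y$ and points of $B_0$. The set in (11) contains $y+(\rho/D)(B_0-y)$.

Cover the compact set $Z$ by finitely many open balls of radius $\Delta/4$ with centres $z_i\in Z$. Let $b_i$ be the maximum of $r$ on $\Omega\cap B(z_i,\Delta/4)$, and let $L>0$ be a Lipschitz constant of $F$ on $\Omega\cap\bigcup_iB(z_i,\Delta)$. By compactness, we can choose $\delta_0\le L\Delta/4$ so that the open balls cover $\{r\le\delta_0\}$ and $\delta_0\le b_i$ whenever $b_i>0$.

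Let $x_k$ lie in the ball around $z_i$. On $\Omega\cap B(z_i,t/L)$ we have $r\le t$, and even $r=0$ if $b_i=0$. If $b_i>0$, the intermediate value theorem gives $y\in\Omega\cap B(z_i,\Delta/4)$ with $r(y)=3t/4$. Then $r\in[t/2,t]$ on $\Omega\cap B(y,t/(4L))$. All these sets lie in $B(x_k,\Delta)$, so (11) and Assumption 2 give the claim.

(b) Fix $0<t\le\delta_0$. On $\mathcal E$, the inequality $(1+\bar\eta)^{1/2}r_k<t/2$ holds infinitely often. By (a) and Lévy's lemma, almost surely $C_k(t)$ occurs at one such $k$.

If $\mu_k>t/\beta$, the first trial point is then acceptable for the filter. Either it is a solution, or it violates (3) and is inserted. In both cases $\mu_{k+1}\le t$. Hence $\lim_k\mu_k\le t/\beta$. Let $t\to0$ along a sequence. ■

For $0<\varepsilon<\mu_0$, define the stopping time

$$s=s(\varepsilon)=\inf\{k:\mu_k\le\varepsilon\}. \tag{12}$$

It is almost surely finite on $\mathcal E$. When it is finite, either $r_s=0$, or $s-1$ is a filter iteration with $r_s=\mu_s$. Thus (8) applies and $M_s\le\varepsilon/\gamma$.

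**Theorem 3.** *Let Assumptions 1–2 hold, and let $\omega(T)=o(\log T)$. Then, almost surely on $\mathcal E$,*

$$\|F(x_k)\|=O(k^{-\lambda})\qquad\text{for every }\lambda<1/n.$$

**Proof.** Fix $\theta\in(0,1)$. For small $\varepsilon>0$ and $i\ge0$, put

$$\varepsilon_i=\varepsilon^{(1+\theta)^i},\qquad T_i=\lceil\varepsilon_{i+3}^{-n}\rceil,\qquad\Lambda_i=e^{\omega(2T_i)/2},\qquad N_i=1+\left\lfloor N\Big(1+\log_2\frac{\varepsilon_i}{\gamma\varepsilon_{i+1}}\Big)\right\rfloor.$$

These quantities are functions of $\varepsilon_i$ alone. As $\varepsilon_i\to0$, we have $\Lambda_i=\varepsilon_i^{-o(1)}$ and $N_i=O(\log(1/\varepsilon_i))$, while $\varepsilon_{i+2}^nT_i\ge\varepsilon_{i+2}^{-n\theta}$. For all sufficiently small $\varepsilon$ and all $i$, therefore, $T_{i+1}\ge2T_i$ and

$$\Lambda_i\varepsilon_i/\gamma\le\varepsilon_i^{1-\theta}\le\delta_0,\qquad\Lambda_i\varepsilon_{i+2}<\tfrac12\beta\varepsilon_{i+1}, \tag{13}$$

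$$2N_i\exp\big(-c_0\varepsilon_{i+2}^n\lfloor T_i/(2N_i)\rfloor\big)\le\varepsilon_i. \tag{14}$$

We work conditionally on $\mathcal G_s$, on the event that the time $s$ in (12) is finite. Put $s_0=s$ and $s_{i+1}=s_i+T_i$, so that $s_{i+1}-s\le2T_i$.

Suppose $\mu_{s_i}\le\varepsilon_i$. By (8) and (13),

$$r_k\le\varepsilon_i^{1-\theta}\le\delta_0\qquad\text{for }s_i\le k\le s_{i+1}. \tag{15}$$

Split $[s_i,s_{i+1})$ into $2N_i$ consecutive pieces, each of length at least $\lfloor T_i/(2N_i)\rfloor$, and group them into $N_i$ consecutive pairs. By Lemma 3.3(a) and (14), the following holds with probability at least $1-\varepsilon_i$ given $\mathcal G_{s_i}$: in every pair, some $A_k(\varepsilon_{i+2})$ occurs in the first piece and some $C_l(\beta\varepsilon_{i+1})$ occurs in the second.

We claim that then $\mu_{s_{i+1}}\le\varepsilon_{i+1}$. Suppose not. The algorithm has then not stopped, and every insertion made in $[s_i,s_{i+1})$ has norm in $[\varepsilon_{i+1},\varepsilon_i/\gamma]$. By Lemma 3.2(c), some pair contains no filter iteration.

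Take $k<l$ as above in this pair. By Lemma 3.2(b), the first trial points of iterations $k$ and $l$ are accepted. Thus $r_{k+1}\le\varepsilon_{i+2}$ and, since the algorithm has not stopped, $r_{l+1}\ge\beta\varepsilon_{i+1}/2$. But (6) gives $r_{l+1}\le\Lambda_i\varepsilon_{i+2}$. This contradicts (13) and proves the claim.

By induction, (15) holds for all $i$ with conditional probability at least $1-\sum_i\varepsilon_i$. For $s_i\le k\le s_{i+1}$ we have $k-s\le4\varepsilon_i^{-n(1+\theta)^3}$. Hence (15) implies

$$r_k=O\big(k^{-(1-\theta)/(n(1+\theta)^3)}\big). \tag{16}$$

The event (16) does not depend on $\varepsilon$, and $\sum_i\varepsilon_i\to0$ as $\varepsilon\to0$. So (16) holds almost surely on $\mathcal E$. Let $\theta\to0$ along a sequence. ■

Call a solution *regular* if it lies in the interior of $\Omega$ and $F$ is differentiable there with nonsingular Jacobian.

**Theorem 4.** *Let Assumptions 1–2 hold, let $\omega(T)=o(T)$, and let $\tau_1=\tau_2=\tau$. Suppose that all solutions are regular. Then there is a constant $q\in(0,1)$ such that, almost surely on $\mathcal E$,*

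$$\|F(x_k)\|+\operatorname{dist}(x_k,Z)=O(q^k).$$

**Proof.** The solutions are isolated and $Z$ is compact, so $Z$ is finite. Also $\operatorname{dist}(x,Z)=O(r(x))$ as $r(x)\to0$. It therefore suffices to bound $M_k$.

*One iteration.* Choose $0<\zeta\le1/3$ so small that

$$q_1=\frac{1+\zeta}{1-\zeta}\big(|1-2\sqrt\tau|+2\zeta\big)<1,\qquad q_2=\frac{1-\zeta}{1+\zeta}\Big(\frac{2(1-\zeta)}{\sqrt\tau}-1\Big)>1.$$

Put $\eta_*=q_2^2-1$ and $C=8/\sqrt\tau$. For $z\in Z$ let $Q=F'(z)$. Choose $0<\rho\le\Delta$ such that $B(z,2\rho)\subset\Omega$ and, on this ball,

$$(1-\zeta)\|Q(y-z)\|\le r(y)\le(1+\zeta)\|Q(y-z)\|. \tag{17}$$

Let $v=x_k-z$ satisfy $0<\|v\|\le\sqrt\tau\rho/4$, and let $j\ge1$ be the integer with $\tau\rho/2<2\tau^{1/2-j}\|v\|\le\rho/2$. Call $d_k$ *good* if

$$d_k=2\tau^{1/2-j}(-v+e),\qquad\|e\|\le\zeta\|v\|/\operatorname{cond}(Q).$$

The good directions form a ball of radius at least $\zeta\tau\rho/(2\operatorname{cond}Q)$ inside $B(0,\rho)$. Their conditional probability is therefore bounded below by a positive constant.

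For a good direction, $\|Qe\|\le\zeta\|Qv\|$, and the trial point $y_i=x_k+\tau^id_k$ satisfies

$$y_i-z=(1-\lambda_i)v+\lambda_ie,\qquad\lambda_i=2\tau^{i-j+1/2}.$$

By (17),

$$r(y_i)\ge q_2r_k\ \ (i<j),\qquad r(y_{j-1})\le Cr_k,\qquad r(y_j)\le q_1r_k.$$

Moreover, $\tau^j=O(\|v\|)=O(r_k)$, so $\sigma(\tau^jr_k)=o(r_k^2)$. Thus, if $r_k$ is small and $\eta_k<\eta_*$, the point $y_j$ satisfies (3) and all earlier trial points violate it.

Consequently, either $k$ is a filter iteration, or $x_{k+1}=y_j$ and the filter has rejected $y_{j-1}$. In the second case, Lemma 3.2(b) gives $\beta\mu_k\le Cr_k$, and hence

$$r_{k+1}\le q_1r_k,\qquad M_{k+1}\le Cr_k/(\beta\gamma). \tag{18}$$

In both cases $M_{k+1}\le M_k$. Since $Z$ is finite, there are $\bar M>0$ and $p\in(0,1)$ such that this analysis applies whenever $0<M_k\le\bar M$, and a good direction has conditional probability at least $p$.

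*A block of iterations.* Choose $n_1\ge1$ with $Cq_1^{n_1-1}\le\beta\gamma/2$. Put $n_2=1+\lfloor N(1+\log_2(2/\gamma))\rfloor$ and $T=n_1n_2$. Let $0<M_k\le\bar M$ and $w=\sum_{l=k}^{k+T-1}\eta_l$.

Suppose that $w<\eta_*$ and that all directions used in the block $[k,k+T)$ are good. We show that $M_{k+T}\le M_k/2$. This is clear if the algorithm stops. Otherwise $M_l$ is nonincreasing in the block, which we split into $n_2$ groups of $n_1$ iterations.

If some group has no filter iteration, (18) gives the claim. If every group has one, there are at least $n_2$ insertions, all of norm at most $M_k$. By Lemma 3.2(c), one of them has norm below $\gamma M_k/2$, and the claim follows again.

Put $p_1=p^T$ and $C_1=\frac12+p_1/(2\eta_*)$. For $M_k\le\bar M$ we obtain

$$\mathbb E(M_{k+T}\mid\mathcal G_k)\le e^{-p_1/2+C_1w}M_k. \tag{19}$$

Indeed, by Lemma 3.2(d) the left side is at most $e^{w/2}(1-p_1/2)M_k$ if $w<\eta_*$, and at most $e^{w/2}M_k$ otherwise.

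*Capture.* Work conditionally on $\mathcal G_s$, with $s<\infty$ as in (12). Define

$$X_i=M_{s+iT}\exp\Big(\frac{p_1i}2-C_1\sum_{l=s}^{s+iT-1}\eta_l\Big).$$

By (19), this process is a supermartingale when stopped at the first $i$ with $M_{s+iT}>\bar M$. Since $\omega(\ell)=o(\ell)$, there is a constant $C_2$, independent of $s$, with $M_{s+iT}\le C_2e^{-p_1i/4}X_i$.

We have $X_0\le\varepsilon/\gamma$. With conditional probability at least $1-\sqrt\varepsilon$, the stopped process therefore never exceeds $\sqrt\varepsilon/\gamma$. If $C_2\sqrt\varepsilon/\gamma\le\bar M$, it is then never stopped, and $M_{s+iT}\le\bar Me^{-p_1i/4}$ for all $i$.

Within a block, $M_k$ grows by at most the factor $e^{T\bar\eta/2}$. Letting $\varepsilon\to0$ proves the theorem with $q=e^{-p_1/(4T)}$. ■

It remains to treat $\Omega=\mathbb R^n$, the setting of [19].

**Assumption 4.** We have $\Omega=\mathbb R^n$ and $\sigma(t)=ct^\kappa$ with $c>0$ and $\kappa>1$. The function $f$ is twice continuously differentiable, and $r(x)\to\infty$ as $\|x\|\to\infty$. There are $a,R_0\ge1$ such that

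$$\|\nabla f(x)\|\ge r(x)^{-a},\qquad\|\nabla^2f(y)\|\le r(x)^a\qquad\text{whenever }r(x)\ge R_0,\ \|y-x\|\le\Delta. \tag{20}$$

Every polynomial map with $r(x)\to\infty$ satisfies (20). Indeed, $f$ has finitely many critical values, by the semialgebraic Sard theorem [4]. The maxima of $1/\|\nabla f(x)\|$ and $\|\nabla^2f(y)\|$ over $r(x)=u$, $\|y-x\|\le\Delta$ are therefore finite semialgebraic functions of $u$ for large $u$. Every semialgebraic function on a half-line is eventually bounded by a power of $u$ [4, Proposition 2.6.1].

**Lemma 3.4.** *If Assumptions 2 and 4 hold and $\omega(T)=o(\log T)$, then Assumption 3 holds.*

**Proof.** Let $Y$ be the supremum of $r_0$ and the norms of all insertions. It is finite by Lemma 3.2(a). Let $D_j$ be the event

$$\Delta/2\le\|d_j\|\le\Delta,\qquad\langle\nabla f(x_j),d_j\rangle\le-\tfrac12\|\nabla f(x_j)\|\|d_j\|.$$

Its probability given $\mathcal G_j$ is at least some $p>0$.

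Fix $R>b\ge R_0$, and suppose that $Y\le b$ and $r_l>R$. Let $k<l$ be the last index with $r_k\le b$, and put $T=l-k$. None of $k,\dots,l-1$ is a filter iteration. Hence $r_j\le\bar r:=be^{\omega(T)/2}$ for $k\le j\le l$, and $T\ge T(R):=2\log(R/b)/\bar\eta$. Summing (3) gives

$$\sum_{j=k}^{l-1}\sigma(\alpha_jr_j)\le\tfrac12\bar r^2(1+\omega(T)). \tag{21}$$

If $k<j<l$ and $D_j$ occurs, then $R_0<r_j\le\bar r$. Taylor's formula and (20) give

$$f(x_j+\alpha d_j)-f(x_j)+\sigma(\alpha r_j)\le-\tfrac14\alpha\Delta\bar r^{-a}+\tfrac12\alpha^2\Delta^2\bar r^a+c\alpha^\kappa\bar r^\kappa.$$

The right side is nonpositive for $\alpha\le c_2\bar r^{-a_2}$, where $c_2\in(0,1]$ and $a_2>0$ depend only on $a,c,\kappa,\Delta$. Therefore $\sigma(\alpha_jr_j)\ge c(\tau_1c_2)^\kappa\bar r^{-\kappa a_2}$.

For fixed $b$ we have $\bar r=T^{o(1)}$. By (21), the number $S_{k,l}$ of events $D_j$ that occur for $k<j<l$ is at most $T^{o(1)}$. For large $R$, it is thus at most $p(T-1)/4$.

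On the other hand, for any fixed $k<l$, successive conditioning gives $\mathbb Ee^{-S_{k,l}}\le e^{-p(T-1)/2}$. So $\mathbb P(S_{k,l}\le p(T-1)/4)\le e^{-p(T-1)/4}$. Summing over the possible $k$, we obtain for large $R$

$$\sup_l\mathbb P(r_l>R)\le\mathbb P(Y>b)+\sum_{T\ge T(R)}e^{-p(T-1)/4}.$$

Let $R\to\infty$ and then $b\to\infty$. Since the level sets of $r$ are bounded, Assumption 3 follows. ■

We can now collect the main results.

**Corollary 1.** *Fix $n$ and the parameters of Algorithm 1, with bounded positive tolerances and directions (7). A compact problem consists of a compact convex $\Omega$ with nonempty interior, a Lipschitz map $F$ with a zero in $\Omega$, and a point $x_0\in\Omega$. The following are equivalent.*

*(i) Condition (H) holds. For nonincreasing tolerances, this means $\limsup_k\eta_k\log k=\infty$.*

*(ii) For every compact problem, $\liminf_k\|F(x_k)\|=0$ almost surely.*

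*If $\omega(T)=o(\log T)$, they are also equivalent to:*

*(iii) For every compact problem, almost surely $\|F(x_k)\|=O(k^{-\lambda})$ for all $\lambda<1/n$, and all accumulation points solve (1).*

*If $\omega(T)=o(T)$ and $\tau_1=\tau_2$, they are also equivalent to:*

*(iv) For every compact problem with only regular solutions, $\operatorname{dist}(x_k,Z)\to0$ R-linearly, almost surely.*

*The implications from (i) hold for all directions satisfying Assumption 2.*

**Proof.** Assumptions 1 and 3 hold for compact problems. So (i) implies (ii), (iii) and (iv), under their respective hypotheses, by Theorems 1, 3 and 4. If (i) fails, Theorem 2 with $\Omega=B(0,R)$ violates each of them. The statement on nonincreasing tolerances is Lemma 3.1(c). ■

**Corollary 2.** *Let Assumptions 1, 2 and 4 hold. Let the tolerances satisfy (H) and $\omega(T)=o(\log T)$, as (4) does. Then, from every starting point and with probability one, $\{x_k\}$ is bounded, all its accumulation points solve (1), and $\|F(x_k)\|=O(k^{-\lambda})$ for all $\lambda<1/n$. The rate is R-linear if all solutions are regular and $\tau_1=\tau_2$.*

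*In particular, with $\sigma(t)=ct^\kappa$, $c>0$, $\kappa>1$, and independent directions uniform on any ball $B(0,\Delta)$, this holds for every polynomial map that has a real zero and satisfies $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.*

**Proof.** Lemma 3.4 and Theorem 1 give $\mathbb P(\mathcal E)=1$, and Theorems 3 and 4 give the rates. Since $r_k\to0$ and the level sets are bounded, the iterates are bounded. Their accumulation points are zeros of $F$ by continuity. ■

The map of Theorem 2 is coercive and satisfies (20). Hence (H) is also necessary for the class of problems described by Assumptions 1 and 4.

## 4 Conclusions

With bounded directions satisfying Assumption 2, summable tolerances cannot guarantee that the filter method of [19] solves a solvable system. On compact domains, condition (H) describes exactly the bounded tolerances for which the residual almost surely becomes arbitrarily small on every solvable Lipschitz system. Sparse sequences such as (4) give convergence of the whole residual sequence at a polynomial rate, and at a linear rate for regular solutions and a fixed backtracking factor. With a power forcing function, these conclusions extend to coercive polynomial systems on $\mathbb R^n$.

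The rates count iterations and are asymptotic. Their constants are random and include the time needed to leave spurious minimizers, which can be extremely long, so we make no claim of practical efficiency. We have not shown that the condition $\omega(T)=o(\log T)$ or the exponent $1/n$ is best possible.
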